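# Short Proofs for Variance-Optimal Offline and Streaming Stratified Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified random sampling (SRS) divides a budget of $M$ records among $r$ strata. Nguyen, Shih, Srivastava, Tirthapura and Xu gave two main theorems on this problem. Their offline algorithm VOILA minimizes the variance in $O(r\log r)$ time, even when some strata are too small to fill their Neyman allocation. Every streaming algorithm, in contrast, loses a factor of $\Omega(r)$ in the worst case.

We give short, self-contained proofs of both theorems. The offline proof consists of one loop invariant and one sum of squares. The streaming proof needs no tuned input: any stream with at least $M$ records per stratum can be extended by one record so that the loss is at least $rM/(M+r)$. This factor is asymptotically sharp when the strata are large. When they may be small, no finite factor is achievable.

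## 1 Introduction

A random sample lets us estimate an aggregate without reading the whole data set. In *stratified random sampling*, the data is split into strata and each stratum is sampled uniformly. The accuracy then depends on how the budget is divided. The classical rule is *Neyman allocation* [6], which gives a stratum with $n_i$ records and standard deviation $\sigma_i$ a share proportional to $n_i\sigma_i$.

This rule can ask a stratum for more records than it has. For example, take three strata of sizes $10, 100, 100$ with standard deviations $50, 3, 1$, and a budget of $50$. Neyman allocation asks for about $28$ records from the first stratum. The best feasible allocation is $(10,30,10)$.

Now observe that $(10,30,10)$ is exactly the Neyman allocation for the standard deviations $10,3,1$. Lowering the first standard deviation from $50$ to $10$ leaves the variance of this allocation unchanged, since the first stratum is kept in full. It cannot raise the variance of any competing allocation. An allocation that wins after the change therefore also won before it. Our offline proof is this observation, written as one line of algebra.

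On a stream there is a second obstacle: a discarded record cannot be recovered. If a poorly sampled stratum suddenly becomes the important one, an offline algorithm can go back for more of its records, and a streaming algorithm cannot.

### 1.1 Our Contributions

We reprove both main theorems of Nguyen et al. [7].

**– Offline Optimality.** We prove that VOILA is variance-optimal and runs in $O(r\log r)$ time (Theorem 2; Theorem 3 in [7]). The proof covers the more general task of reducing an existing sample (Theorem 1). It uses no derivatives, optimality conditions, exchange argument or induction on subproblems. It does not assume the optimality of Neyman allocation.

**– Streaming Lower Bound.** We prove the $\Omega(r)$ lower bound (Theorem 3; Theorem 4 in [7]) for all $M>r$, with the explicit factor $rM/(M+r)>r/2$. The proof computes no mean or standard deviation, and it applies to randomized sample sizes.

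**– Tightness.** The same calculation shows that the best factor is asymptotically $r$ for large strata and is unbounded in general. The second fact corrects a remark in [7] that uniform allocation is always within a factor $r$ of optimal.

### 1.2 Related Work

Allocation under upper bounds has a long history in survey sampling. The recursive Neyman algorithm appears in [10, Remark 12.7.1], and Stenger and Gabler [11] proved the optimality of a sorting-based method. Both are close to the procedures in [7]. In optimization, such methods are known as pegging and breakpoint algorithms; see the survey [9]. Exact integer allocation is a different problem, treated in [4, 14].

The offline proof in [7] goes through an exchange lemma, a recursion lemma, a base case that invokes Neyman's theorem, and a lemma on sorted prefixes. The simplest earlier proof we know is by Wesołowski, Wieczorkowski and Wójciak [13]. They characterize the optimum by the Karush–Kuhn–Tucker (KKT) conditions, prove a monotonicity lemma for a set function, and check both directions of the characterization for each algorithm. We replace the KKT step by a sum of squares, and the remaining steps by one invariant.

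The form of the optimum and the monotonicity of the rate $t$ used below are both known [13]. Our Lemma 1 is a certificate of the kind given by Everett's multiplier theorem [3], and its last step is a form of the classical Cauchy–Schwarz proof of Neyman's rule [12]. The offline contribution is only the shorter derivation.

For streams, Al-Kateb, Lee and Wang [1] studied the difficulty of enlarging a uniform reservoir sample. The idea of sending an outlier to an undersampled stratum is due to Nguyen et al. [7], and theirs is the only earlier proof of the lower bound that we know. They build a specific stream, compute its statistics before and after the outlier, and balance that stratum against all the others. We let the outlier dominate, which removes these computations. Our numbering and comparisons refer to the arXiv version [7]; we have not compared the proofs in the conference version [8].

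## 2 Overview

### 2.1 Preliminaries

The data has $n$ records in $r$ strata. Stratum $i$ has $n_i$ records and standard deviation $\sigma_i$. Its *weight* is $a_i=n_i\sigma_i$. If $y_i$ records are drawn uniformly without replacement from each stratum $i$, the variance $V(y)$ of the usual estimate of the mean satisfies [2, Theorem 5.3]

$$
n^2\,V(y)=\sum_{i=1}^r a_i^2\left(\frac1{y_i}-\frac1{n_i}\right). \tag{1}
$$

As in [7], we take (1) as the objective. Nothing below depends on whether $\sigma_i^2$ is normalized by $n_i$ or by $n_i-1$. A term with $a_i=0$ is zero, and a term with $a_i>0=y_i$ is infinite.

**Variance-Optimal Allocation.** An *allocation* of a budget $0<M\le n$ is a vector $y$ with $0\le y_i\le n_i$ and $\sum_i y_i=M$. Every term of (1) is then nonnegative. We write $V^*$ for the least variance of an allocation. Sample sizes here are real numbers, as they are in the output of VOILA. In particular, $V^*$ is also a lower bound for integer allocations.

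**Neyman Allocation.** Substituting $y_i=Ma_i/\sum_k a_k$ into (1) shows that, whenever this vector is an allocation,

$$
n^2\,V^*\le\frac1M\Big(\sum_i a_i\Big)^2-\sum_i\frac{a_i^2}{n_i}. \tag{2}
$$

### 2.2 Solution Overview

Section 3 shows that sample sizes obtained by capping a common multiple of the weights are optimal, and that the reduction procedure of [7] produces such sizes. Section 4 applies this to VOILA. Section 5 proves the streaming bound directly from (1) and (2), independently of the other two sections.

## 3 Variance-Optimal Sample Size Reduction

We are given sample sizes $0<s_i\le n_i$ and a target $0<M\le\sum_i s_i$. Call $y$ *feasible* if $0\le y_i\le s_i$ for all $i$ and $\sum_i y_i=M$. The task is to minimize $V$ over feasible vectors.

We assume that all weights are positive, as the procedure in [7] does when it divides by them. This loses nothing, because $V$ ignores strata of weight zero and is nonincreasing in every other sample size. One solves the problem on the strata of positive weight, with the smaller of $M$ and their total sample size as the target, and gives any remainder to the other strata.

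### 3.1 A Certificate of Optimality

**Lemma 1.** *Suppose that $x_i=\min(s_i,ta_i)$ for some $t>0$ and all $i$, and that $\sum_i x_i=M$. Then $x$ is the unique feasible vector of least variance.*

*Proof.* Let $y$ be feasible. We may assume that every $y_i>0$, since otherwise $V(y)=\infty$. Then

$$
t^2n^2\big(V(y)-V(x)\big)
=\sum_i (ta_i)^2\Big(\frac1{y_i}-\frac1{x_i}\Big)
\;\ge\;\sum_i x_i^2\Big(\frac1{y_i}-\frac1{x_i}\Big)
=\sum_i\frac{(x_i-y_i)^2}{y_i}.
$$

The inequality holds term by term: either $ta_i=x_i$, or $ta_i>x_i=s_i\ge y_i$ and the bracket is nonnegative. The last equality follows by expanding the square and using $\sum_i x_i=\sum_i y_i$. The right side is positive unless $y=x$. ∎

### 3.2 The Reduction Procedure

Algorithm 1 is the procedure FastSSR of [7].

> **Algorithm 1: FastSSR$(M)$**
>
> 1. Sort the strata so that $s_1/a_1\le\dots\le s_r/a_r$, and compute the suffix sums $D_i=a_i+\dots+a_r$.
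> 2. Set $B\gets M$ and $t\gets M/D_1$.
> 3. For $i=1,\dots,r$:
>    - (a) If $s_i>ta_i$, *refresh* the rate: $t\gets B/D_i$.
>    - (b) If still $s_i>ta_i$, set $x_j\gets ta_j$ for all $j\ge i$ and return $x$.
>    - (c) Otherwise *close* stratum $i$: $x_i\gets s_i$ and $B\gets B-s_i$.
> 4. Return $x$.

Our $t$ and $B$ are the quantities $M/D$ and $M_{new}$ of the original pseudocode. There, step (a) is performed at the end of the previous iteration. Moving it changes nothing, except that it avoids reading past the last stratum when $M=\sum_i s_i$.

**Theorem 1.** *FastSSR returns the feasible vector of least variance, in worst-case time $O(r\log r)$.*

*Proof.* Let $D$ be the total weight of the strata not yet closed. Throughout the run,

$$
B\ge tD .
$$

Indeed, equality holds at the start and after each refresh. Closing stratum $i$ subtracts $s_i$ from the left side and $ta_i\ge s_i$ from the right side.

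By this invariant, a refresh never lowers $t$. So for the final value $t>0$, every closed stratum has $x_i=s_i\le ta_i$. Every other stratum has $x_j=ta_j<s_j$, by the test in (b) and the sorted order. Thus $x_i=\min(s_i,ta_i)$ for all $i$.

A return in (b) directly follows a refresh, so it distributes exactly the remaining budget $tD=B$. A return in step 4 has $0\le B=M-\sum_i s_i\le0$. In both cases $\sum_i x_i=M$, and Lemma 1 applies. Apart from sorting, the work is $O(r)$. ∎

The invariant does not depend on the order of the closings and refreshes. The same argument therefore proves the correctness of the recursive procedure SSR of [7], which closes all eligible strata between consecutive refreshes and stops when none is eligible.

## 4 VOILA: Variance-Optimal Offline SRS

Given the statistics $n_i$ and $\sigma_i$, VOILA sets $s_i=n_i$ for every stratum and calls FastSSR$(M)$.

**Theorem 2.** *For every data set with $r$ strata and every budget $0<M\le n$, VOILA returns an allocation of variance $V^*$, in worst-case time $O(r\log r)$.*

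*Proof.* When $s_i=n_i$, the feasible vectors are exactly the allocations. Apply Theorem 1. ∎

The output is $x_i=t\,n_i\min(\sigma_i,1/t)$. So VOILA is Neyman allocation with the standard deviations clipped at $1/t$, as in the example of Section 1.

## 5 Streaming SRS

### 5.1 A Lower Bound for Streaming SRS

We use the model of [7]. A streaming algorithm holds at most $M$ records and cannot recover a record it has discarded. Its sample consists of records that it holds. It may use randomness and keep any additional statistics.

Let $s_i$ be its sample size in stratum $i$ at the end of the stream, and let $V=V(s)$. These sizes may be random, so we bound the expectation $\mathbb E V$ on a fixed stream. Some run of the algorithm then has a variance at least this large. As in [7], we assume $M>r$. The case $r=1$ is trivial.

**Theorem 3.** *Let $M>r\ge2$. Fix any streaming algorithm and any stream with at least $M$ records in each of its $r$ strata. One record can be appended to the stream so that*

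$$
\mathbb E V\;\ge\;\frac{rM}{M+r}\,V^*\;>\;\frac r2\,V^*\;>\;0 .
$$

*In particular, every streaming algorithm has worst-case multiplicative error $\Omega(r)$.*

*Proof.* At the end of the given stream, some stratum $j$ has at most $M/r$ records in memory in expectation. Append a record of value $z$ to stratum $j$. All statistics now refer to the extended stream. We have $n_j>M$, and $V^*>0$ once $\sigma_j>0$.

Whatever $z$ is, $\mathbb E s_j\le u:=M/r+1<M$. Keeping only term $j$ of (1) and using the convexity of $1/s$, we get

$$
n^2\,\mathbb E V\ge a_j^2\Big(\frac1u-\frac1{n_j}\Big). \tag{3}
$$

Every stratum has at least $M$ records, so (2) applies. As $z\to\infty$, the weight $a_j$ tends to infinity while the other weights stay fixed. Hence

$$
n^2\,V^*\le a_j^2\Big(\frac1M-\frac1{n_j}+o(1)\Big). \tag{4}
$$

The ratio of the right sides of (3) and (4) tends to

$$
\frac Mu\cdot\frac{n_j-u}{n_j-M}\;>\;\frac Mu=\frac{rM}{M+r}\;>\;\frac r2 ,
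$$

so every sufficiently large $z$ works. ∎

In words, the outlier makes only one stratum matter. The offline algorithm spends almost all of its $M$ records there, while the streaming algorithm has about $M/r$.

The proof does not depend on huge values or on fractional sample sizes.

- **Bounded values.** A single $z$, depending only on the given stream and on $M$, works for every $j$ and every algorithm. The ratio of (3) to (2) is unchanged if we translate each stratum and scale all values by a common factor. Doing this in advance places stratum $i$, including its possible outlier, inside $[i,i+1)$, as in the instance of [7].
- **Integer sizes.** Suppose that $M\ge2r$ and that the offline algorithm must take a positive integer number of records from each stratum. It can take $K=M-r+1$ from stratum $j$ and one from each other stratum. Then (4) holds with $K$ in place of $M$. Since $u\le K$, the limiting ratio is at least $K/u>(M/2)/(3M/2r)=r/3$.

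### 5.2 Tightness

Uniform allocation keeps a reservoir sample [5] of $M/r$ records from each stratum. It nearly matches Theorem 3 when the strata are large.

**Observation 1.** *Suppose that $r$ divides $M$ and that every stratum has at least $N>M$ records. Then uniform allocation has*

$$
V\le r\cdot\frac{N-M/r}{N-M}\cdot V^* .
$$

*Proof.* No allocation gives a stratum more than $M$ records, so $n^2V^*\ge\sum_i a_i^2(1/M-1/n_i)$. Compare this with (1) term by term, using

$$
\frac{r/M-1/n_i}{1/M-1/n_i}=r\cdot\frac{n_i-M/r}{n_i-M}\le r\cdot\frac{N-M/r}{N-M}. \qquad ∎
$$

The best factor is therefore $(1+o(1))\,r$ as $M/r$ and $N/M$ tend to infinity. Some condition on the stratum sizes is necessary.

**Observation 2.** *For $M>r\ge2$, no streaming algorithm has a finite worst-case multiplicative error over all streams.*

*Proof.* Repeat the proof of Theorem 3, starting from $M-1$ distinct values in each stratum. Now $n_j=M$. For large $z$, Neyman allocation is still an allocation, since its share for stratum $j$ is at most $M$ and its other shares tend to zero. So (4) holds and reads $n^2V^*=o(a_j^2)$, while (3) is a fixed positive multiple of $a_j^2$. Also $V^*>0$, because $M<n$ and all weights are positive. Hence $\mathbb EV/V^*\to\infty$. ∎

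## 6 Conclusions

Both main theorems of [7] follow from the variance formula in a few lines. Offline, lowering the weight of a fully sampled stratum reduces optimality to a sum of squares. On a stream, one large record reduces the comparison to a single stratum. That argument also shows that the price of streaming is asymptotically $r$ for large strata and unbounded when a stratum can just fit in memory. It would be interesting to know which guarantees become possible in the latter case if the streaming algorithm has somewhat more memory than its offline competitor.
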